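**Research Article**

Claude

*Autonomous unpublished manuscript*

# On the Points of Asymptotic Normality of Multiwavelet Deconvolution Density Estimators

We determine at which points the linear multiwavelet density estimator has a limit law, with ordinary smooth noise or without noise. The observed density is bounded, continuous and positive at the points considered, and the resolution runs through all large levels. The multiscaling function has compact support (finite local dimension suffices), reproduces linear functions, is uniformly continuous between integers, and is smooth enough for the noise.

If the modulus of the noise transform is asymptotic to a power, then under the usual normalization there is no limit law at any irrational point. Limits occur only at rationals, and the odd part of their denominators is bounded in terms of the local dimension alone. With any other normalizing sequence common to all points, nondegenerate limits occur only on a set of Hausdorff dimension zero. In contrast, band-limited multiwavelets fitted to the noise order give normal limits everywhere. The main tool is a finiteness theorem for sub-self-affine subsets of bounded algebraic sets.

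## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$. Here $X$ has an unknown density $f_X$, and the noise $\varepsilon$ is independent of $X$ and has a known law. Throughout, the density $f_Y$ of $Y$ is bounded and continuous, and $D=\{x:f_Y(x)>0\}$.

For ordinary smooth noise, the kernel deconvolution estimator is asymptotically normal at each $x\in D$, with variance proportional to $f_Y(x)$ [1]. Wavelet deconvolution estimators are studied in [2, 3], and Liu and Zeng [4] proved asymptotic normality of their integrated squared error. Zhou [5] considered the same quantity for multiwavelets, and also examined the error $\widehat f_n-f_X$ itself with a normality test. This leads to our question: can a multiwavelet be chosen so that the error has a normal limit at every point, as it does for kernels?

The difficulty was noticed by Antoniadis, Grégoire and McKeague [6] in scalar wavelet regression. At level $j$ the variance contains a factor $\sigma^2(2^jx)$, where $\sigma^2$ is periodic. This factor stabilizes at dyadic points, but it may oscillate elsewhere. The shape of $\sigma^2$ has been analysed for splines [7, 8], for Legendre polynomials [9], and by computer for Daubechies wavelets and symlets of orders 6 to 20 [10]. In general $\sigma^2$ has no closed form, and multiwavelets have many free parameters with which one might hope to flatten it.

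Under the conditions listed below, we prove the following.

- With the usual normalization, a limit law exists only if $2^mqx$ is an integer for some $m$. The odd number $q$ depends only on the local dimension of the multiwavelet (Theorem 2).
- With any normalizing sequence common to all points, the points with a nondegenerate limit form a set of dimension zero (Theorem 3).
- An arbitrary estimator with values in $V_j$, normalized in this way, can be asymptotically normal on a set of positive measure only if its fluctuation there becomes constant across cells of length $2^{-j}$ (Theorem 4).
- Without finite local dimension, normality at all points can be achieved for any prescribed noise order. A fixed scalar or exponentially decaying generator achieves it for at most finitely many admissible orders (Theorem 5).

To our knowledge, Theorems 2 and 3 are new even for Daubechies wavelets without noise. Our results do not affect limit theorems for the integrated error. Also, dividing by the exact standard deviation at each point restores normality. The theorems show that this pointwise correction cannot be avoided.

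We now fix the notation. Let $\Phi=[\phi_1,\dots,\phi_r]^T$ be a real multiscaling function. Thus the functions $\phi_{ijk}=2^{j/2}\phi_i(2^j\cdot-k)$, $1\le i\le r$, $k\in\mathbb Z$, form an orthonormal basis of a space $V_j$, and the spaces $V_j\subset V_{j+1}$ form a multiresolution analysis of $L^2(\mathbb R)$. Put $f^{FT}(\omega)=\int f(x)e^{-i\omega x}dx$. We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and $A\sim B$ if also $B\lesssim A$.

One of two settings is always assumed. In the *noisy setting*, $\beta>0$, $l>\beta+1$, and, as in [4, 5],

(C1) $|(\phi_i^{FT})^{(m)}(\omega)|\lesssim(1+|\omega|)^{-l}$ for $m=0,1,2$;

(C2) $|f_\varepsilon^{FT}(\omega)|\gtrsim(1+|\omega|)^{-\beta}$;

(C3) $|(f_\varepsilon^{FT})^{(m)}(\omega)|\lesssim(1+|\omega|)^{-\beta-m}$ for $m=0,1$.

By (C1), $\Phi$ is continuous and
$$|\Phi(x)|\lesssim(1+|x|)^{-2}.\tag{1}$$
In the *noise-free setting*, $\varepsilon=0$, $\beta=0$, $f_\varepsilon^{FT}=1$, and we assume only (1).

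In both settings $j=j_n\to\infty$, $2^j/n\to0$, and $j_n$ takes every sufficiently large integer value. An example is $j_n=\lfloor\gamma\log_2n\rfloor$ with $0<\gamma<1$.

The next three conditions are used only where stated.

(C4) $|\omega|^\beta|f_\varepsilon^{FT}(\omega)|\to\kappa\in(0,\infty)$ as $|\omega|\to\infty$.

(L) The restrictions of the functions $\phi_i(\cdot-k)$ to $[0,1)$ are uniformly continuous and span a space $\mathcal E$ of finite dimension $N+1$. We extend the elements of $\mathcal E$ continuously to $[0,1]$.

(S) The space $\mathcal E$ separates the points of $[0,1]$.

Condition (C4) holds for Laplace noise, for gamma noise, and without noise. Condition (L) holds for every continuous $\Phi$ supported in $[0,M]$, $M\in\mathbb N$, with $N+1\le rM$. It also holds for spline wavelets and for Alpert's multiwavelets [11]. Condition (S) holds if $\Phi$ reproduces linear functions. In the range $\beta>1$ of [4, 5], it follows from (C1) and (L); see Lemma 2.

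## 2. Multiwavelet Estimators and Their Variance Functions

This section reduces the statistical question to a geometric one, and then solves the geometric problem.

Define $u_{ij}$ by $u_{ij}^{FT}(\omega)=2^{-j\beta}\phi_i^{FT}(\omega)/f_\varepsilon^{FT}(-2^j\omega)$, with $u_{ij}=\phi_i$ in the noise-free setting. The linear estimator of [5] is
$$\widehat f_n=\sum_{i,k}\widehat c_{ijk}\phi_{ijk},\qquad \widehat c_{ijk}=\frac{2^{j(\beta+1/2)}}{n}\sum_{p=1}^nu_{ij}(2^jY_p-k).\tag{2}$$
Its normalized error is
$$S_n(x)=\sqrt n\,2^{-j(\beta+1/2)}\big(\widehat f_n(x)-E\widehat f_n(x)\big).$$
Put
$$Z(t,\omega)=\sum_k\Phi(t-k)e^{-ik\omega},\qquad H(t,\omega)=\Phi^{FT}(\omega)^TZ(t,\omega),$$
and define the 1-periodic variance function
$$\sigma_j^2(t)=\frac1{2\pi}\int|H(t,\omega)|^2w_j(\omega)\,d\omega,\qquad w_j(\omega)=\frac{2^{-2j\beta}}{|f_\varepsilon^{FT}(2^j\omega)|^2}.\tag{3}$$
Uniformly in $j\ge0$,
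$$|\omega|^{2\beta}\lesssim w_j(\omega)\lesssim(1+|\omega|)^{2\beta}.\tag{4}$$
The function $Z$ is bounded. So under (C4), dominated convergence shows that $\sigma_j^2$ tends uniformly to
$$\sigma^2(t)=\frac1{2\pi\kappa^2}\int|H(t,\omega)|^2|\omega|^{2\beta}d\omega.\tag{5}$$

**Lemma 1.** *For every $x$, locally uniformly in $\tau$,*
$$Ee^{i\tau S_n(x)}=\exp\{-\tfrac12\tau^2f_Y(x)\sigma_j^2(2^jx)\}+o(1).$$

*Proof.* In the noisy setting, (C1)–(C3) give $|u_{ij}^{FT}(\omega)|\lesssim(1+|\omega|)^{\beta-l}$ and
$$|(u_{ij}^{FT})'(\omega)|\lesssim(1+|\omega|)^{-l}\big[(2^{-j}+|\omega|)^\beta+(2^{-j}+|\omega|)^{\beta-1}\big].$$
The integrals of these bounds are bounded in $j$, because $0<\beta<l-1$. One integration by parts yields $|u_{ij}(y)|\lesssim(1+|y|)^{-1}$. This also holds without noise.

Let $U_j(t,y)=\sum_{i,k}\phi_i(t-k)u_{ij}(y-k)$. For each $k$, either $|y-k|$ or $|t-k|$ is at least $|t-y|/2$. Splitting the sum accordingly and using (1), we obtain
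$$|U_j(t,y)|\lesssim(1+|t-y|)^{-1}.\tag{6}$$
By Plancherel's formula, $\int U_j(t,y)^2dy=\sigma_j^2(t)$. With $t=2^jx$,
$$S_n(x)=\sqrt{2^j/n}\,\sum_{p=1}^n\big[U_j(t,2^jY_p)-EU_j(t,2^jY)\big].\tag{7}$$
By (6), $|EU_j(t,2^jY)|\lesssim j2^{-j}$. By (6) and dominated convergence,
$$2^jEU_j(t,2^jY)^2=\int U_j(t,t+y)^2f_Y(x+2^{-j}y)\,dy=f_Y(x)\sigma_j^2(t)+o(1).$$
Hence $\operatorname{var}S_n(x)=f_Y(x)\sigma_j^2(t)+o(1)$, and this is bounded. The summands in (7) are centered, independent, and bounded by $C\sqrt{2^j/n}\to0$. Expanding their characteristic function to second order proves the lemma. □

Thus, under (C4) and for $x\in D$,
$$S_n(x)\text{ converges in law}\iff\sigma^2(2^jx)\text{ converges as }j\to\infty.\tag{8}$$
A different nonrandom centering leaves the modulus of the characteristic function unchanged. So it cannot produce a limit law when the right side of (8) fails.

Call a pair $T_0,T_1$ of affine maps of $\mathbb R^N$ *contracting* if the linear parts of the products $T_{b_0}\cdots T_{b_{k-1}}$ tend to zero as $k\to\infty$, uniformly in the digits $b_m\in\{0,1\}$. The maps may be singular. Part (2) of the next lemma is the familiar matrix form of a refinement equation [12, 13].

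**Lemma 2.** *Assume (L).*

1. *The space $\mathcal E$ contains the constants and is invariant under $g\mapsto g((\cdot+b)/2)$ for $b=0,1$. If $\Phi\in C^1$, and in particular if (C1) holds with $l>2$, then (S) holds.*
2. *Let $1,g_1,\dots,g_M$ be a basis of an invariant subspace of $\mathcal E$, and put $v=(g_1,\dots,g_M)$. There is a contracting pair on $\mathbb R^M$ such that*
$$v((t+b)/2)=T_bv(t),\qquad t\in[0,1],\ b=0,1.\tag{9}$$
3. *If this subspace is $\mathcal E$, then $\sigma_j^2=G_j\circ v$ on $[0,1)$, where $G_j$ is a polynomial of degree at most two and*
$$G_j(z)\sim1+|z|^2\quad\text{uniformly in }j\text{ and }z\in\mathbb R^N.\tag{10}$$
*Under (C4), $\sigma^2=G\circ v$ for a polynomial $G$ with the same properties.*

*Proof.* (1) The function $\phi_i((\cdot+b)/2-k)$ is an integer translate of an element of $V_{-1}$, so it lies in $V_0$. Its restriction to $[0,1)$ is continuous and is an $L^2$ limit of elements of $\mathcal E$. Hence it belongs to $\mathcal E$, which proves invariance.

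By iteration, $g(t_0+2^{-m}\cdot)\in\mathcal E$ whenever $g\in\mathcal E$, $t_0\in[0,1)$ is dyadic and $m$ is large. Choosing $g(t_0)\ne0$ and letting $m\to\infty$ gives $1\in\mathcal E$. If $\Phi\in C^1$, we can choose $g'(t_0)\ne0$. Then
$$2^m[g(t_0+2^{-m}t)-g(t_0)]\to g'(t_0)t,$$
so $\mathcal E$ contains the function $t$, and (S) holds.

(2) Invariance gives affine maps satisfying (9). Since $1,g_1,\dots,g_M$ are independent, some vectors $v(t_\nu)-v(t_0)$, $1\le\nu\le M$, form a basis of $\mathbb R^M$. The linear part of a product of length $k$ sends them to increments of $v$ over intervals of length at most $2^{-k}$. These increments tend to zero uniformly.

(3) Put $g_0=1$ and write $\phi_i(t-k)=\sum_{\nu=0}^N\alpha_{ik\nu}g_\nu(t)$ on $[0,1)$. By (1) and equivalence of norms on $\mathcal E$, $|\alpha_{ik\nu}|\lesssim(1+|k|)^{-2}$. Let $h_\nu=\sum_{i,k}\alpha_{ik\nu}\phi_i(\cdot-k)$, so that $|h_\nu^{FT}|\lesssim|\Phi^{FT}|$.

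The vectors $(\alpha_{ik\nu})_\nu$ span $\mathbb R^{N+1}$, and the $\phi_i(\cdot-k)$ are orthonormal. Therefore $h_0,\dots,h_N$ are linearly independent. Since $H(t,\cdot)=\sum_\nu g_\nu(t)h_\nu^{FT}$, we may take
$$G_j(z)=\frac1{2\pi}\int\Big|h_0^{FT}+\sum_{\nu=1}^Nz_\nu h_\nu^{FT}\Big|^2w_j\,d\omega.$$
By (4), this lies between two fixed positive definite quadratic forms in $(1,z)$, which proves (10). For $G$, replace $w_j$ by $\kappa^{-2}|\omega|^{2\beta}$. □

A level set of the variance therefore corresponds to the intersection of a self-affine curve with an ellipsoid. Feng and Käenmäki [14] proved that a compact algebraic surface contains no nontrivial self-affine set generated by invertible contractions. We need a stronger statement. Our sets are only *contained* in the union of their images, the maps may be singular, and the surface may change at every step. For a fixed surface we also need a uniform bound.

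For a field $F$ and $A\subset F^N$, let $\overline A$ be the Zariski closure of $A$ in $F^N$. The dimension of an irreducible algebraic set is the transcendence degree of its coordinate ring. We use three standard facts (see [15, Section 2.8] for real closed fields, the only ones needed).

- An algebraic set has finitely many irreducible components.
- The closure of an affine image of an irreducible set is irreducible and has no larger dimension.
- A proper algebraic subset of an irreducible set has smaller dimension.

**Lemma 3.** *Let $T_0,T_1$ be affine maps of $F^N$, and let $A_m\subset T_0A_{m+1}\cup T_1A_{m+1}$ for all $m\ge0$. Suppose that $A_0$ is infinite. Then there are digits $b_m$ and irreducible components $C_m$ of $\overline{A_m}$, each with more than one point, such that*
$$C_m=T_{b_m}C_{m+1}\quad\text{for all large }m.\tag{11}$$

*Proof.* Choose an infinite component $C_0$ of $\overline{A_0}$. The set $\overline{A_m}$ is covered by the finitely many closed sets $\overline{T_bC}$, where $b\in\{0,1\}$ and $C$ is a component of $\overline{A_{m+1}}$. By irreducibility, we can successively choose $b_m$ and $C_{m+1}$ with
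$$C_m\subset\overline{T_{b_m}C_{m+1}}.$$
Let $L_m$ be the affine hull of $C_m$. Affine subspaces are closed, so $L_m\subset T_{b_m}L_{m+1}$. Hence both $\dim C_m$ and $\dim L_m$ are nondecreasing. In particular $\dim L_m\ge1$, so $C_m$ has more than one point.

Both sequences are bounded by $N$, so they are eventually constant. From then on, $T_{b_m}$ maps $L_{m+1}$ bijectively onto $L_m$. Thus $T_{b_m}C_{m+1}$ is itself an irreducible algebraic set. It contains $C_m$ and has the same dimension, so it equals $C_m$. □

**Theorem 1.** *Let $T_0,T_1$ be a contracting pair on $\mathbb R^N$.*

1. *Let $Q_0,Q_1,\dots$ be real algebraic sets contained in one ball. If $A_m\subset Q_m$ and $A_m\subset T_0A_{m+1}\cup T_1A_{m+1}$ for all $m$, then $A_0$ is finite.*
2. *There is an integer $B(N)$, depending only on $N$, with the following property. If $Q$ is the zero set of a polynomial of degree at most two, $Q$ is bounded, and $A\subset Q\cap(T_0A\cup T_1A)$, then $A$ has at most $B(N)$ points.*

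*Proof.* (1) Suppose that $A_0$ is infinite and apply Lemma 3. Each $C_m$ lies in $Q_m$, and hence in the common ball. For large $m$ and every $k$,
$$C_m=T_{b_m}\cdots T_{b_{m+k-1}}C_{m+k}.$$
Letting $k\to\infty$ shows that $C_m$ has diameter zero, a contradiction.

(2) We obtain the uniform bound from an ultraproduct, a method used in [16]. Suppose that no bound exists. Then for each $\nu\in\mathbb N$ there are admissible $T_0^{(\nu)},T_1^{(\nu)},Q^{(\nu)},A^{(\nu)}$ with $\#A^{(\nu)}\ge\nu$.

Let $F$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter. The sequences of coefficients define affine maps $T_0,T_1$ of $F^N$ and an algebraic set $Q\subset F^N$. The ultraproduct $A$ of the sets $A^{(\nu)}$ is infinite and satisfies $A\subset Q\cap(T_0A\cup T_1A)$.

Apply Lemma 3 over $F$ with $A_m=A$. Since $\overline A$ has finitely many components, one of them is repeated in (11). We obtain an algebraic set $C$ and a nonempty finite word $b_0\cdots b_{k-1}$ such that
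$$C\subset Q,\qquad C=T_{b_0}\cdots T_{b_{k-1}}C,\qquad C\text{ has at least two points}.\tag{12}$$

The set $C$ is defined by finitely many polynomials. Representatives of their coefficients define sets $C^{(\nu)}\subset\mathbb R^N$. The assertions in (12) are first-order statements about finitely many coefficients. By Łoś's theorem, they hold for $C^{(\nu)},Q^{(\nu)},T_0^{(\nu)},T_1^{(\nu)}$ for some $\nu$. But $Q^{(\nu)}$ is bounded and the pair is contracting. Iterating the middle identity forces $C^{(\nu)}$ to have diameter zero, a contradiction. □

We record a consequence that needs no nondegeneracy assumption.

**Lemma 4.** *Assume (L). If $f_1,\dots,f_m\in\mathcal E$ and $\sum_\nu f_\nu^2$ is constant on $[0,1]$, then every $f_\nu$ is constant.*

*Proof.* Call a finite family in $\mathcal E$ spherical if its sum of squares is constant. Let $\mathcal F$ be the span of all members of spherical families. It contains $1$ and is invariant. Concatenating spherical families gives a spherical family, so a single one spans $\mathcal F$.

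Take $v$ as in Lemma 2(2) for $\mathcal F$. The sum of squares of the spanning family has the form $P\circ v$, where $P$ has degree at most two and $P(z)\sim1+|z|^2$. Thus $A=v([0,1])$ lies in a bounded level set of $P$, and $A=T_0A\cup T_1A$. By Theorem 1, $A$ is finite. Since it is connected, $v$ is constant. □

## 3. Asymptotic Normality

We treat the usual normalization first, then arbitrary normalizations and arbitrary estimators. The last theorem concerns generators for which (L) may fail.

Let $\Sigma=\{0,1\}^{\mathbb N_0}$ carry the product topology, and let $\theta$ be the left shift. With $v$ as in Lemma 2(3), put
$$V(\mathbf b)=v\Big(\sum_{m\ge0}b_m2^{-m-1}\Big).$$
This map is continuous, and (9) gives
$$V(\mathbf b)=T_{b_0}V(\theta\mathbf b).\tag{13}$$
Under (S), $V$ is at most two-to-one. Let $\mathbf b(x)$ be the binary expansion of the fractional part of $x$ that does not end in ones. Then
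$$\sigma_j^2(2^jx)=G_j\big(V(\theta^j\mathbf b(x))\big).\tag{14}$$

**Theorem 2.** *Assume (C4), (L) and (S). There are an odd integer $q$, depending only on $N$, and a number $\delta>0$, depending only on $\Phi,\beta,\kappa$, such that every $x\in D$ satisfies exactly one of the following.*

*(a) $2^mqx\in\mathbb Z$ for some $m\ge0$, the sequence $\sigma^2(2^jx)$ is eventually equal to a constant $c(x)>0$, and*
$$S_n(x)\xrightarrow{d}\mathcal N(0,c(x)f_Y(x)).$$

*(b) The variance oscillates by at least $\delta$:*
$$\limsup_j\sigma^2(2^jx)-\liminf_j\sigma^2(2^jx)\ge\delta.$$
*In this case $\sqrt n\,2^{-j(\beta+1/2)}(\widehat f_n(x)-\mu_n)$ has no limit law for any real sequence $\mu_n$.*

*In particular, dyadic points satisfy (a) and all irrational points satisfy (b).*

*Proof.* Put $\Gamma=G\circ V$. For $c\in\mathbb R$ and $\eta\ge0$, define
$$\Omega_{c,\eta}=\{\mathbf b\in\Sigma:\ |\Gamma(\theta^j\mathbf b)-c|\le\eta\text{ for all }j\ge0\}.$$
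These sets are compact and are mapped into themselves by $\theta$. By (10) and (13), Theorem 1(2) applies to $A=V(\Omega_{c,0})$ and $Q=\{G=c\}$. Hence
$$\#\Omega_{c,0}\le2B(N).\tag{15}$$

We claim that $\Omega_{c,\eta_c}=\Omega_{c,0}$ for some $\eta_c>0$. Choose $k\ge1$ so that the elements of $\Omega_{c,0}$ are distinguished by their first $k$ digits. The sequences that share their first $k+1$ digits with an element of $\Omega_{c,0}$ form an open set containing $\bigcap_{\eta>0}\Omega_{c,\eta}$. By compactness, this open set contains $\Omega_{c,\eta_c}$ for some $\eta_c>0$.

Let $\mathbf b\in\Omega_{c,\eta_c}$. Each $\theta^j\mathbf b$ shares its first $k+1$ digits with some $\mathbf b^{(j)}\in\Omega_{c,0}$. The elements $\theta\mathbf b^{(j)}$ and $\mathbf b^{(j+1)}$ of $\Omega_{c,0}$ then have the same first $k$ digits, so they coincide. Thus $\mathbf b^{(j)}=\theta^j\mathbf b^{(0)}$ for all $j$. Comparing first digits gives $\mathbf b=\mathbf b^{(0)}$, which proves the claim.

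The intervals $(c-\eta_c,c+\eta_c)$ cover the compact set $\Gamma(\Sigma)$. Let $\delta$ be a Lebesgue number of this cover.

Suppose that the oscillation in (b) is smaller than $\delta$. Then a tail of the sequence $\Gamma(\theta^j\mathbf b(x))$ lies in one of the intervals. By the claim, $\theta^J\mathbf b(x)\in\Omega_{c,0}$ for some $J$ and $c$. So $\sigma^2(2^jx)=c$ for $j\ge J$, and $c>0$ by (10). By (15), $\mathbf b(x)$ is eventually periodic with a period $L\le2B(N)$. Therefore $2^m(2^L-1)x\in\mathbb Z$ for some $m$. Lemma 1 now gives (a) with
$$q=\prod_{L=1}^{2B(N)}(2^L-1).$$

If the oscillation is at least $\delta$, then (8) and the observation following it give (b). □

**Remark 1.** No rational point can be excluded for all multiwavelets at once. If $\phi$ is a scalar scaling function, the functions $\sqrt r\,\phi(rx-i)$, $0\le i<r$, form a multiscaling function $\Phi$. By (5),
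$$\sigma_\Phi^2(t)=r^{2\beta+1}\sigma_\phi^2(rt).\tag{16}$$
Take $\phi$ to be a Daubechies function of sufficiently high order. Then (a) holds at every point of $D$ with denominator $r$.

**Remark 2.** Assume only (C4), (L) and $N\ge1$, so that $\Phi$ is not constant between integers. Then $\sigma^2$ is still nonconstant, since otherwise Theorem 1 would make $v([0,1])$ finite. For almost every $x$, the sequence $2^jx$ is dense modulo one. By (8), $S_n(x)$ has no limit law at almost every $x\in D$.

The next theorem does not use (C4).

**Theorem 3.** *Assume (L) and (S), and let $a_n>0$ be any sequence. Let $\Lambda$ be the set of $x\in D$ at which $a_n(\widehat f_n(x)-\mu_n(x))$ has a nondegenerate limit law for some real sequence $\mu_n(x)$. Then $\Lambda$ has Hausdorff dimension zero.*

*Proof.* Let $M=1+\sup_{j,t}\sigma_j^2(t)$, and let $\mathcal P$ be the closure of
$$\{G_j-s:\ j\ge0,\ 0\le s\le M\}.$$
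By (10), $\mathcal P$ is a compact set of polynomials whose zero sets lie in one ball. For $\mathbf P=(P_m)\in\mathcal P^{\mathbb N_0}$, put
$$F_\eta(\mathbf P)=\{\mathbf b:\ |P_m(V(\theta^m\mathbf b))|\le\eta\text{ for all }m\ge0\}.$$
Theorem 1(1), applied to $A_m=V(\theta^mF_0(\mathbf P))$, shows that $F_0(\mathbf P)$ is finite.

We pass from finiteness to a covering bound by an argument modelled on Bowen's estimate for entropy along fibres [17]. Fix $\gamma>0$. For each $\mathbf P$ choose $k=k(\mathbf P)\ge1$ with $\#F_0(\mathbf P)\le2^{\gamma k}$.

If $\mathbf P'$ is close enough to $\mathbf P$ and $\eta$ is small enough, every element of $F_\eta(\mathbf P')$ shares its first $k$ digits with an element of $F_0(\mathbf P)$. Otherwise a subsequence of counterexamples would converge to an element of $F_0(\mathbf P)$, which is impossible.

Now take a finite subcover of the compact space $\mathcal P^{\mathbb N_0}$. We obtain $\eta\in(0,1)$ and $k^*$ such that, for every $\mathbf P$, there is a $k\in[1,k^*]$ for which $F_\eta(\mathbf P)$ has at most $2^{\gamma k}$ prefixes of length $k$. Moreover $\theta^kF_\eta(\mathbf P)\subset F_\eta((P_{m+k})_m)$. By iteration, $F_\eta(\mathbf P)$ has at most $2^{\gamma(L+k^*)}$ prefixes of any length $L$. Consequently
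$$\dim_H\{t\in[0,1):\mathbf b(t)\in F_\eta(\mathbf P)\}\le\gamma.\tag{17}$$

For each large $j$, select an $n$ with $j_n=j$ and put $\tau_j=na_n^{-2}2^{-j(2\beta+1)}$. Let $x\in\Lambda$. By Lemma 1 and (10),
$$\frac{S_n(x)}{\sqrt{f_Y(x)}\,\sigma_j(2^jx)}\xrightarrow{d}\mathcal N(0,1).$$
The convergence of types theorem shows that $\sigma_j^2(2^jx)/\tau_j$ has a finite positive limit. In particular $\tau_j$ is bounded. Hence there are a rational $c>0$ and an integer $J$ such that
$$|\sigma_j^2(2^jx)-c\tau_j|\le\eta\quad\text{for all }j\ge J.$$
By (14), $\mathbf b(2^Jx)\in F_\eta(\mathbf P)$, where $P_m=G_{J+m}-c\tau_{J+m}\in\mathcal P$. There are only countably many pairs $(c,J)$, so (17) gives $\dim_H\Lambda\le\gamma$. Finally let $\gamma\to0$. □

**Remark 3.** The statements about limit laws in Theorems 2 and 3 extend to hard thresholding in the following situation. Let $\Phi$ and its multiwavelet have compact support. Add to $\widehat f_n$ the empirical detail terms, defined as in (2), at finitely many levels $m\ge j$, with thresholds $\lambda_m\gtrsim m2^{m\beta}/\sqrt n$. Suppose that the true coefficients satisfy $|d_{imk}|\lesssim2^{-m(s+1/2)}$ for some $s>0$, and that $2^j\gtrsim n^{1/(2s+2\beta+1)}$.

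Then $|d_{imk}|\le\lambda_m/2$ for large $n$. The empirical coefficients are unbiased with variances $\lesssim2^{2m\beta}/n$, and boundedly many at each level affect a given $x$. By Chebyshev's inequality, the two estimators differ at $x$ with probability $\lesssim\sum_{m\ge j}m^{-2}\to0$.

We now allow any estimator with values in $V_j$. Its random fluctuation is measured by subtracting an independent copy. Let $I_j(x)$ be the interval $[k2^{-j},(k+1)2^{-j})$ containing $x$.

**Theorem 4.** *Assume (L). Let $\widetilde f_n$ be any random element of $V_{j_n}$, let $\widetilde f_n^{\,*}$ be an independent copy, and put $\xi_n=a_n(\widetilde f_n-\widetilde f_n^{\,*})$ with $a_n>0$. Suppose that*
$$a_n(\widetilde f_n(x)-\mu_n(x))\xrightarrow{d}\mathcal N(0,s(x))$$
*for every $x$ in a measurable set $\Lambda$, with nonrandom $\mu_n(x)$. Then, for almost every $x\in\Lambda$,*
$$\sup_{y\in I_{j_n}(x)}|\xi_n(y)-\xi_n(x)|\to0\quad\text{in probability}.\tag{18}$$

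*Proof.* We may assume that $\Lambda$ is bounded. On $\Lambda$, the law of $\xi_n(x)$ tends to $\mathcal N(0,2s(x))$. By the theorems of Egorov and Lusin, there are compact sets $\Lambda'\subset\Lambda$, with $\Lambda\setminus\Lambda'$ of arbitrarily small measure, on which this convergence is uniform in the Lévy metric and $s$ is continuous. It suffices to prove (18) at a density point $x\in\Lambda'$.

Let $y_n(t)$, $0\le t<1$, be the affine parametrization of $I_{j_n}(x)$. Then $\zeta_n=\xi_n\circ y_n$ is a random element of $\mathcal E$, and the measure of $\{t:y_n(t)\notin\Lambda'\}$ tends to zero. Given any subsequence, pass to a further one along which these measures are summable. For almost every $t$ we then have
$$\zeta_n(t)\xrightarrow{d}\mathcal N(0,2s(x)).\tag{19}$$

Such $t$ are dense, so evaluations at $N+1$ of them are coordinates on $\mathcal E$. Hence $\zeta_n$ is tight, and a further subsequence converges in law to some $\zeta$. By (19), the coordinates of $\zeta$ have finite second moments. Also $E\zeta(t)^2=2s(x)$ on a dense set, and therefore on $[0,1]$.

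Write $\zeta=\sum_\nu W_\nu f_\nu$, a finite sum with orthonormal random variables $W_\nu$ and nonrandom $f_\nu\in\mathcal E$. Then $\sum_\nu f_\nu^2=2s(x)$. By Lemma 4, $\zeta$ is almost surely a constant function. So every subsequence has a further subsequence along which the oscillation of $\zeta_n$ tends to zero in probability. This proves (18). □

**Theorem 5.** *Consider noise satisfying (C4), and do not assume (L).*

1. *For each $\beta\ge0$ and $r\ge1$, there is a band-limited Schwartz multiscaling function of multiplicity $r$ such that $S_n(x)\xrightarrow{d}\mathcal N(0,cf_Y(x))$ for every $x\in D$. Here $c>0$ does not depend on $x$.*
2. *Let $\Phi$ satisfy (C1) with $l>1$, and suppose that $r=1$ or that $\Phi$ decays exponentially. Then, apart from finitely many $\beta\in[0,l-1)$ depending only on $\Phi$ and $l$, the sequence $S_n(x)$ has no limit law at almost every $x\in D$.*

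*Proof.* (1) By (8) and (16), it suffices to find a scalar example with $\sigma^2$ constant. We use Meyer's construction [18] with a nonmonotone angle. Call $\chi\in C^\infty(\mathbb R)$ admissible if it is real, $\chi(u)=0$ for $u\le-\pi/3$, and $\chi(u)+\chi(-u)=\pi/2$. Put
$$\phi^{FT}(\omega)=\cos\chi(|\omega|-\pi).$$
This smooth even function equals $1$ for $|\omega|\le2\pi/3$, vanishes for $|\omega|\ge4\pi/3$, and satisfies $\sum_k|\phi^{FT}(\omega+2\pi k)|^2=1$. Moreover
$$\phi^{FT}(2\omega)=\Big[\sum_k\phi^{FT}(2\omega+4\pi k)\Big]\phi^{FT}(\omega).$$
So $\phi$ is a real Schwartz scaling function.

By Poisson summation, $|Z(t,\omega)|=1$ for $|\omega|\le2\pi/3$, and
$$|Z(t,\pi+u)|^2=1+\sin(2\chi(u))\cos2\pi t,\qquad|u|\le\pi/3.$$
Thus (5) becomes
$$\sigma^2(t)=c+\frac{J(\chi)}{\pi\kappa^2}\cos2\pi t,\qquad J(\chi)=\int_{-\pi/3}^{\pi/3}\cos^2\chi(u)\,\sin(2\chi(u))\,(\pi+u)^{2\beta}du,$$
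where $c>0$.

For monotone $\chi$ we have $J(\chi)>0$. Next take an admissible $\chi$ equal to $-\pi/4$ on $[-\pi/3+\eta,-\eta]$. It equals $3\pi/4$ on the reflected interval, and $\cos^2\chi\sin2\chi=-1/2$ on both intervals. So $J(\chi)<0$ for small $\eta$. The admissible functions form a convex set, and $J$ is continuous along segments. Hence $J(\chi)=0$ for some admissible $\chi$.

(2) The function $\sigma^2$ is continuous. As in Remark 2, it suffices to show that it is constant for only finitely many $\beta\in[0,l-1)$. Suppose the contrary.

Orthonormality gives $\int_0^1Z(t,\omega)Z(t,\omega)^*dt=I$, so $\int_0^1|H(t,\omega)|^2dt=|\Phi^{FT}(\omega)|^2$. Also $|H|$ is even in $\omega$. Thus, for each $t$, the function
$$\beta\mapsto\int_0^\infty\big(|H(t,\omega)|^2-|\Phi^{FT}(\omega)|^2\big)\omega^{2\beta}d\omega$$
has infinitely many zeros in $[0,l-1]$. It is analytic for $-1/2<\operatorname{Re}\beta<l-1/2$, so it vanishes identically. Uniqueness of the Mellin transform gives
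$$|\Phi^{FT}(\omega)^TZ(t,\omega)|=|\Phi^{FT}(\omega)|\quad\text{for all }t,\omega.\tag{20}$$

We claim that there is a continuous unit vector $\mathbf e(\omega)$ with $|\mathbf e(\omega)^TZ(t,\omega)|=1$ everywhere. If $r=1$, take $\mathbf e=1$. This works because $Z$ is $2\pi$-periodic in $\omega$ and $\sum_k|\phi^{FT}(\omega+2\pi k)|^2=1$. If $\Phi$ decays exponentially, then $\Phi^{FT}$ is analytic, with isolated zeros of finite order. Choosing signs successively between these zeros extends $\pm\Phi^{FT}/|\Phi^{FT}|$ continuously to $\mathbb R$, and (20) proves the claim.

We finish with a winding argument of the kind used to show that a continuous Zak transform has a zero [19]. Write $\mathbf e(\omega)^TZ(t,\omega)=e^{i\alpha(t,\omega)}$, with $\alpha$ continuous on $[0,1]\times\mathbb R$. Since $Z(1,\omega)=e^{-i\omega}Z(0,\omega)$,
$$\alpha(1,\omega)-\alpha(0,\omega)=-\omega+\text{const}.$$
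But $Z$ is uniformly continuous on $[0,1]\times\mathbb R$, so the functions $e^{i\alpha(\cdot,\omega)}$ are equicontinuous. Their changes of argument over $[0,1]$ are therefore bounded in $\omega$, a contradiction. □

Two questions remain open. Our proof gives no explicit value of $q$. We also do not know whether exceptional values of $\beta$ actually occur in Theorem 5(2) for an exponentially decaying $\Phi$.

## 4. Numerical Example

We now compute the points of normality in two cases. Let $X\sim\mathcal N(0,1)$, so that $D=\mathbb R$. By Theorem 2, we must find the cycles of $t\mapsto2t\pmod1$ on which $\sigma^2$ is constant.

First take gamma noise with shape $\beta\in(0,1)$ and the even orthonormal linear spline, which satisfies (C1) with $l=2$. By Lemma 2, $\sigma^2$ is a nonconstant quadratic on $[0,1)$, and it is symmetric about $1/2$. The only such cycles are $\{0\}$ and $\{1/3,2/3\}$. So $S_n(x)$ converges exactly when $x$ is rational and the odd part of its reduced denominator is $1$ or $3$.

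Next take no noise and Alpert's multiwavelet with $r=3$. Its scaling functions are the orthonormal polynomials of degrees $0,1,2$ on $[0,1)$. With $s=2t-1$,
$$\sigma^2(t)=1+3s^2+\tfrac54(3s^2-1)^2=\tfrac95+\tfrac{45}4\big(s^2-\tfrac15\big)^2.$$
A level set has at most four points and at most two values of $|s|$. The cycles of length at most four have reduced denominators $1,3,5,7,15$. Those with denominator $7$ have three values of $|s|$, and those with denominator $15$ have four. On the cycle of fifths, $s^2-1/5=\pm4/25$, so $\sigma^2$ is constant there. Hence $S_n(x)$ converges exactly when $x$ is rational and the odd part of its reduced denominator is $1$, $3$ or $5$.

**Table 1:** Limit points of $\operatorname{var}S_n(x)/f_Y(x)$ for Alpert's multiwavelet with $r=3$.

| $x$ | Limit points | Limit law |
|---|---|---|
| $1/2$ | $9$ | normal |
| $1/3$ | $17/9$ | normal |
| $1/5$ | $261/125$ | normal |
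| $1/7$ | $1.803,\ 2.163,\ 2.883$ (rounded) | none |
| almost every $x$ | the interval $[9/5,9]$ | none |

Finally, the failure can be detected from a single sample through the kurtosis, which enters the Jarque–Bera test used in [5]. The uniform noise of that experiment violates (C2), so the following statement does not cover the experiment itself.

Assume (C4), (L) and $N\ge1$. Let $I\subset D$ be a compact interval, and put $R_n=S_n/\sqrt{f_Y}$. By (7), the joint cumulants of $R_n(x)$ and $R_n(x')$ of each fixed order at least three are $O(\sqrt{2^j/n})$. By (6), their covariance is bounded and tends to zero for $x\ne x'$. Hence, boundedly on $I$ and for $x\ne x'$,
$$ER_n(x)^m=\nu_m\sigma^m(2^jx)+o(1),\qquad\operatorname{cov}(R_n(x)^m,R_n(x')^m)\to0,$$
where $\nu_m$ is the $m$th standard normal moment. Integrating gives $|I|^{-1}\int_IR_n^m\to\nu_m\int_0^1\sigma^m$ in probability.

The kurtosis of the values of $R_n$ over $I$ therefore tends in probability to
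$$3\int_0^1\sigma^4\,dt\Big/\Big(\int_0^1\sigma^2\,dt\Big)^2.$$
By Remark 2, this exceeds the normal value $3$. For the multiwavelet of Table 1 it equals $141/35\approx4.03$.

## Data Availability

All numbers in Section 4 are computed from the displayed formulas.
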